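\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Sharp curvature-free complexity of the Busemann DC algorithm and of the projected gradient method on Hadamard manifolds}
\author{Claude}
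\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Busemann difference-of-convex algorithm minimizes $g-h$ on a Hadamard manifold by replacing $-h$ with a multiple of a Busemann function, which makes every subproblem geodesically convex. We determine what this replacement costs. Suppose that $h$ has an $L$-Lipschitz gradient of norm at most $G$ at the iterates, that the initial optimality gap is $\Delta$, and that the sectional curvature is at least $-\kappa$, where $\kappa=\infty$ is allowed. We prove that at most $50\,(L+G\min\{\sqrt\kappa,L/\eps\})\Delta/\eps^2$ iterations end at a point that is not $\eps$-critical. The complexity is therefore $O(\eps^{-3})$ independently of curvature and dimension. For $\kappa\ge L^2/G^2$ and small $\eps$, the bound is attained up to an absolute constant in dimension six. The same analysis applies to the projected gradient method with step $1/L$, for Lipschitz objectives with $L$-Lipschitz gradient. Its curvature-free rate is $O(k^{-1/2})$ for convex problems on bounded sets and $O(k^{-2})$ for $\mu$-strongly convex problems. Examples whose dimension grows with $k$ show that both rates are exact, the second when $L/\mu$ exceeds an absolute constant. The lower bounds concern these two methods, not arbitrary algorithms.
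\end{abstract}

\section{Introduction}

Busemann functions were introduced in \cite{Busemann} to study parallel rays, and they are now a standard tool in nonpositive curvature \cite{BH,Eberlein}. In Euclidean space they are the affine functions of unit slope. Most Hadamard manifolds carry no nonconstant affine function, but their Busemann functions are still convex, so they can take the place of a linearization. However, their Hessians are large wherever the curvature along the defining ray is very negative. This suggests that an algorithm built on them can be arbitrarily slow unless the curvature is bounded below. We show that for smooth data the slowdown is bounded independently of curvature, and we find its exact order.

In optimization, Busemann functions have been used to define conjugate functions \cite{BCM,Hirai}. They also give curvature-free algorithms for horospherically convex objectives \cite{CK,Goodwin}, a class smaller than that of geodesically convex functions. For general Lipschitz convex functions, a dependence on curvature is unavoidable \cite{CB}. For smooth unconstrained problems, gradient descent keeps its Euclidean stationarity bound \cite{BFM}. Constrained and composite problems are less well understood. Curvature-free bounds are available for a method whose subproblems are written with the inverse exponential map \cite{MP}, but such subproblems need not be convex. The projected and proximal gradient methods have convex subproblems, and the rates proved for them in \cite{BJJP,MRCP} depend on a lower curvature bound. Curvature bounds also enter the analysis of the proximal difference-of-convex (DC) method in \cite{ZU}.

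The same alternative appears for the DC algorithm. Its classical Riemannian version \cite{BFSS} has nonconvex subproblems. Ferreira, Gon\c calves, Louzeiro, N\'emeth and Zhu \cite{FGLNZ} removed this difficulty with the Busemann DC algorithm (B-DCA). They proved that its cluster points are critical and bounded the distance between consecutive iterates. In Euclidean space, a short step certifies approximate criticality, and the complexity is $O(\eps^{-2})$ \cite{AKZ,GT}. On a manifold, this implication depends on the Hessian of the Busemann function. Moreover, in several experiments of \cite{FGLNZ}, B-DCA needs more outer iterations than the classical method. The number of iterations that must be paid for convex subproblems was left undetermined.

In this paper we determine it. Let $h$ have an $L$-Lipschitz gradient of norm at most $G$ at the iterates, let $\Delta$ be the initial gap of $g-h$, and let the curvature be at least $-\kappa$, with $\kappa\in[0,\infty]$. Theorem~\ref{th:upper} bounds the number of B-DCA iterations with criticality residual at least $\eps$ by
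\begin{equation}\label{eq:main}
50\,\Big(L+G\min\Big\{\sqrt\kappa,\frac L\eps\Big\}\Big)\frac{\Delta}{\eps^2}.
\end{equation}
Theorem~\ref{th:lowerDC} shows that this is sharp in dimension six, up to an absolute constant, when $\kappa\ge L^2/G^2$ and $\eps$ is small. On symmetric spaces, with a globally Lipschitz gradient, the term containing $G$ can be dropped. For the projected gradient method with step $1/L$, Theorems~\ref{th:convex} and~\ref{th:lowerPG} give the worst-case error over all Hadamard manifolds after $k$ iterations, for large $k$:
\[
\Theta\Big(\sqrt{LGR^3/k}\Big)\qquad\text{and}\qquad \Theta\Big(\frac{L^2G^2}{\mu^3k^2}\Big).
\]
Here the objective is convex and $G$-Lipschitz, with $L$-Lipschitz gradient. The first rate is for feasible sets of diameter at most $R$. The second is for objectives that are $\mu$-strongly convex on the feasible set, with $L/\mu$ above an absolute constant. Thus the method converges uniformly over all Hadamard manifolds, but both of its Euclidean rates fail to hold uniformly.

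The upper bounds rest on a cubic version of the Euclidean cocoercivity inequality \cite[Theorem~2.1.5]{NesterovBook}. The resulting exponents are those of Euclidean gradient methods for functions with a $\frac12$-H\"older gradient; compare \cite{NesterovUniversal}. That smoothness and negative curvature constrain each other was observed for hyperbolic space in \cite{CB,HM}. Our examples use a variant of the warped products of Bishop and O'Neill \cite{BO}, and one of them uses a screw line in the sense of \cite{vNS}.

Section~\ref{sec:basic} collects the geometric facts we need, and Section~\ref{sec:cubic} proves the cubic inequality. The algorithms are analyzed in Section~\ref{sec:alg}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:concl} some open questions. The construction behind the lower bounds is carried out in the Appendix.

\subsection{Notation}
The symbols $|\cdot|$, $\nabla$ and $\nabla^2$ denote the Euclidean norm, gradient and Hessian in a variable $x\in\R^n$. Their Riemannian counterparts are $\|\cdot\|$, $\grad$ and $\Hess$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. In proofs, the constants in $O(\cdot)$ are absolute as well. We put $1/\infty=0$.

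\section{Preliminaries on Hadamard manifolds}\label{sec:basic}

Throughout, $\M$ is a finite-dimensional Hadamard manifold with distance $d$, and convexity means geodesic convexity. We write $\log_q$ for the inverse of $\exp_q$ and $\partial g$ for the subdifferential of a convex function $g$. The law of cosines in nonpositive curvature \cite{BH} reads
\begin{equation}\label{eq:cos}
d(p,\exp_qv)\ge\|\log_qp-v\|,\qquad p,q\in\M,\quad v\in T_q\M .
\end{equation}
A differentiable function $h$ has an \emph{$L$-Lipschitz gradient} on a convex set if $\|P\grad h(p)-\grad h(q)\|\le Ld(p,q)$ for all $p,q$ in the set, where $P$ is parallel transport along the geodesic from $p$ to $q$. In that case
\begin{equation}\label{eq:taylor}
\big|h(p)-h(q)-\langle\grad h(q),\log_qp\rangle\big|\le\tfrac L2d^2(p,q).
\end{equation}

\subsection{Busemann models}
For $0\ne s\in T_q\M$, let $B_{q,s}(p)=\lim_{t\to\infty}\big(d(p,\exp_q(ts))-t\|s\|\big)$. We use the following standard facts \cite{HI}. The function $B_{q,s}$ is convex, $1$-Lipschitz and of class $C^2$. The vector $-\grad B_{q,s}(p)$ is the unit tangent at $p$ of the ray asymptotic to $t\mapsto\exp_q(ts)$, and $B_{q,s}$ decreases at unit rate along that ray. If the curvature is at least $-\kappa$, then $\Hess B_{q,s}\le\sqrt\kappa$.

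For $s\in T_q\M$ and $0<\lambda<\infty$, define the convex models
\[
m^\lambda_{q,s}(p):=\frac{d^2(p,\exp_q(\lambda s))-\lambda^2\|s\|^2}{2\lambda},\qquad m^\infty_{q,s}:=\|s\|B_{q,s},
\]
with $m^\infty_{q,0}:=0$. As noted in \cite{FGLNZ}, $m^\infty_{q,s}$ is the pointwise limit of $m^\lambda_{q,s}$ as $\lambda\to\infty$.

\begin{lemma}\label{le:model}
Let $\lambda\in(0,\infty]$ and $m=m^\lambda_{q,s}$.
\begin{enumerate}[(i)]
\item We have $m(q)=0$ and $m(p)\ge-\langle s,\log_qp\rangle+d^2(p,q)/(2\lambda)$ for all $p$.
\item Let $p\in\M$, $u=-\grad m(p)$ and $0<T<\lambda$. Every $C^1$ curve $c\colon[0,T]\to\M$ with $c(T)=\exp_p(Tu)$ satisfies
\[
m(c(0))\le m(p)+\frac12\int_0^T\big(\|c'\|^2-\|u\|^2\big)\,d\tau .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows from \eqref{eq:cos}, passing to the limit when $\lambda=\infty$.

For (ii) with $\lambda<\infty$, put $y=\exp_q(\lambda s)$. Then $u=\lambda^{-1}\log_py$. Follow $c$ on $[0,T]$ and $\tau\mapsto\exp_p(\tau u)$ on $[T,\lambda]$. This curve joins $c(0)$ to $y$, so the Cauchy--Schwarz inequality gives
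\[
\frac{d^2(c(0),y)}{2\lambda}\le\frac12\int_0^T\|c'\|^2\,d\tau+\frac{\lambda-T}2\|u\|^2 .
\]
Since $d^2(p,y)/(2\lambda)=\lambda\|u\|^2/2$, the claim follows. If $\lambda=\infty$, then $m$ is $\|u\|$-Lipschitz and $m(c(T))=m(p)-T\|u\|^2$. It remains to use $\|u\|\|c'\|\le(\|u\|^2+\|c'\|^2)/2$.
\end{proof}

\subsection{A family of twisted products}
Let $\varphi\colon\R^n\times\R\to[1,\infty)$ be smooth, with $\varphi(\cdot,t)$ convex for each $t$. Denote by $\M_\varphi$ the space $\R^n\times\R$ with the metric $|dx|^2+\varphi(x,t)^2dt^2$, and put $\nu=\varphi^{-1}\partial_t$. We write tangent vectors as $V=X+\omega\nu$, with $X\in\R^n$ and $\omega\in\R$.

\begin{lemma}\label{le:twist}
The space $\M_\varphi$ is a Hadamard manifold whose sectional curvature at each point is at least $-|\nabla^2\varphi|/\varphi$, where $|\nabla^2\varphi|$ is the operator norm. The slices $t=\mathrm{const}$ are flat and totally geodesic. For a smooth function $F$,
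\begin{equation}\label{eq:hess}
\Hess F(V,V)=\nabla^2F(X,X)+2\omega\,\partial_X(\nu F)+\omega^2\Big(\nu\nu F+\frac{\langle\nabla\varphi,\nabla F\rangle}\varphi\Big).
\end{equation}
A curve with unit tangent $\xi+\sqrt{1-|\xi|^2}\,\nu$, where $|\xi|<1$, is a geodesic if and only if
\begin{equation}\label{eq:geo}
\frac{dx}{dt}=\frac{\varphi\,\xi}{\sqrt{1-|\xi|^2}},\qquad\frac{d\xi}{dt}=\sqrt{1-|\xi|^2}\;\nabla\varphi .
\end{equation}
\end{lemma}
\begin{proof}
For constant $X,Y\in\R^n$, the Levi-Civita connection $\mathrm D$ is given by
\[
\mathrm D_XY=0,\qquad\mathrm D_X\nu=0,\qquad\mathrm D_\nu X=\frac{\partial_X\varphi}\varphi\,\nu,\qquad\mathrm D_\nu\nu=-\frac{\nabla\varphi}\varphi .
\]
This yields \eqref{eq:hess}, \eqref{eq:geo} and the statement on slices. The curvature tensor satisfies $\mathrm R(X,Y)=0$ and $\mathrm R(X,\nu)\nu=-\varphi^{-1}\nabla^2\varphi\,X$. Every tangent plane has an orthonormal basis of the form $X,\ Y+\omega\nu$, and its curvature is $-\omega^2\nabla^2\varphi(X,X)/\varphi\le0$. The metric is complete because it dominates the Euclidean one.
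\end{proof}

\section{A cubic inequality for Busemann models}\label{sec:cubic}

In Euclidean space, a function $F$ with $L$-Lipschitz gradient satisfies $F(p)-\inf F\ge|\nabla F(p)|^2/(2L)$, as one sees by taking a gradient step. For $F=h+m^\lambda_{q,s}$ this argument needs a bound on the Hessian of the model, hence on the curvature. We use a different test point. We move forward along the geodesic on which the model decreases fastest, and then return along a gradient line of $h$. The smoothness of $h$ alone keeps the two curves close.

\begin{theorem}\label{th:cubic}
Let $L,\eps>0$ and $\lambda\in[1/L,\infty]$. Let $h\colon\M\to\R$ be differentiable and put $F=h+m^\lambda_{q,s}$. Suppose that $\|\grad F(p)\|\ge\eps$ and that $h$ has an $L$-Lipschitz gradient on the closed ball of radius $\eps/L$ about $p$. Then
\[
F(p)-\inf_\M F\ge\frac{\eps^3}{50L\,(\|\grad h(p)\|+\eps)} .
\]
\end{theorem}
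\begin{proof}
Put $u=-\grad m^\lambda_{q,s}(p)$, $a=\|\grad h(p)\|$ and $r=\|\grad h(p)-u\|\ge\eps$. Then $\|u\|\le a+r$. Define
\[
T=\frac{\eps}{4L(a+r)}\le\frac1{4L},\qquad\gamma(\tau)=\exp_p(\tau u),\qquad v(\tau)=\grad h(\gamma(\tau))-\gamma'(\tau).
\]
Since $\gamma'$ is parallel and $L\|u\|T\le r/4$, on $[0,T]$ we have
\begin{equation}\label{eq:vbound}
\tfrac34r\le\|v\|\le\tfrac54r,\qquad\|\grad h(\gamma)\|\le a+r .
\end{equation}
Let $c$ solve $c'=\grad h(c)$ backward in time from $c(T)=\gamma(T)$, and put $\delta(\tau)=d(c(\tau),\gamma(\tau))$. While $c$ stays in the ball, the first variation formula gives $|\delta'|\le L\delta+\|v\|$ almost everywhere. By Gronwall's inequality,
\begin{equation}\label{eq:gron}
\delta(\tau)\le\tfrac54e^{1/4}\,r\,(T-\tau).
\end{equation}
Hence $d(p,c(\tau))\le\|u\|T+2rT\le3\eps/(4L)$. So $c$ stays inside the ball and is defined on all of $[0,T]$.

Integrating $h$ along the two curves gives
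\[
h(c(0))=h(p)+\int_0^T\big(\langle\grad h(\gamma),\gamma'\rangle-\|c'\|^2\big)\,d\tau .
\]
Add Lemma~\ref{le:model}(ii) and use $2\langle\grad h(\gamma),\gamma'\rangle-\|u\|^2=\|\grad h(\gamma)\|^2-\|v\|^2$. This gives
\[
F(p)-F(c(0))\ge\frac12\int_0^T\|v\|^2\,d\tau-\frac12\int_0^T\big(\|\grad h(\gamma)\|^2-\|\grad h(c)\|^2\big)\,d\tau .
\]
Because $\frac12(x^2-y^2)\le x(x-y)$, half of the last integrand is at most $(a+r)L\delta$. Using \eqref{eq:vbound}, \eqref{eq:gron} and $(a+r)LT\le r/4$, we obtain
\[
F(p)-F(c(0))\ge\frac{9-5e^{1/4}}{32}\,r^2T\ge\frac2{25}\,r^2T=\frac{\eps\,r^2}{50L(a+r)} .
\]
The last expression increases with $r$, and $r\ge\eps$.
\end{proof}

For convex $h$, the Bregman--Busemann distance of \cite{FGLNZ} is $D_h(p,q)=h(p)-h(q)+m^\infty_{q,\grad h(q)}(p)$. It is nonnegative by Lemma~\ref{le:model}(i). Theorem~\ref{th:cubic} therefore gives the following form of cocoercivity.

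\begin{corollary}
Let $h$ be convex with $L$-Lipschitz gradient on $\M$, and let $r>0$ be the norm of the gradient of $D_h(\cdot,q)$ at $p$. Then $D_h(p,q)\ge r^3/\big(50L(\|\grad h(p)\|+r)\big)$.
\end{corollary}

More is true on symmetric spaces, which include the hyperbolic spaces and the manifolds of positive definite matrices.

\begin{proposition}\label{pr:sym}
Let $\M$ be a symmetric Hadamard manifold, let $h$ have an $L$-Lipschitz gradient on $\M$, and let $s=\grad h(q)$. Then $\Hess m^\infty_{q,s}\le4L$ everywhere.
\end{proposition}
\begin{proof}
Assume $s\neq0$. Choose a maximal flat through $q$ tangent to $s$, and view its roots $\alpha$ as vectors in $T_q\M$. We use the standard structure theory \cite[Chapter~2]{Eberlein}. The Jacobi operator of $s$ is parallel along the ray, and its nonzero eigenvalues are among the numbers $-\langle\alpha,s\rangle^2$. Hence the nonzero eigenvalues of $\Hess m^\infty_{q,s}$ at $q$ are among the numbers $|\langle\alpha,s\rangle|$. They are the same at every point, because the stabilizer of the endpoint of the ray acts transitively.

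Each root $\alpha$ is tangent to a totally geodesic hyperbolic plane through $q$ of curvature $-\|\alpha\|^2$. The restriction of $h$ to this plane has an $L$-Lipschitz gradient, whose value $s'$ at $q$ satisfies $\|s'\|\ge|\langle\alpha,s\rangle|/\|\alpha\|$. In this plane, take a circle through $q$ that encloses area $\pi/\|\alpha\|^2$. Its length is $\pi\sqrt5/\|\alpha\|$, and parallel transport around it sends $s'$ to $-s'$. Thus $2\|s'\|\le L\pi\sqrt5/\|\alpha\|$, and $|\langle\alpha,s\rangle|\le4L$.
\end{proof}

\section{The Busemann DC algorithm and its finite-step version}\label{sec:alg}

We consider the minimization of $\phi=g-h$ by the following scheme.

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Choose $\lambda\in(0,\infty]$ and $p_0$ with $g(p_0)<\infty$, and put $k=0$.
\item[Step 1.] Compute $s_k=\grad h(p_k)$ and
\begin{equation}\label{eq:step}
p_{k+1}\in\argmin_{p\in\M}\big(g(p)+m^\lambda_{p_k,s_k}(p)\big).
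\end{equation}
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\caption{Busemann model method}\label{alg}
\end{algorithm}

For $\lambda=\infty$ this is the B-DCA of \cite{FGLNZ}. For $\lambda<\infty$ it is the proximal gradient method for $f+g$, where $f=-h$. If, in addition, $g$ is the indicator function of a closed convex set $\mathcal C$, it is the projected gradient method
\begin{equation}\label{eq:pg}
p_{k+1}=\Pi_{\mathcal C}\big(\exp_{p_k}(-\lambda\grad f(p_k))\big),
\end{equation}
where $\Pi_{\mathcal C}$ is the nearest-point projection. The analysis uses three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The function $g$ is proper, lower semicontinuous and convex. The gap $\Delta:=\phi(p_0)-\inf\phi$ is finite, and the subproblems \eqref{eq:step} have solutions.
\item The function $h$ has an $L$-Lipschitz gradient on $\M$, and $\|s_k\|\le G$ for all $k$.
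\item Either $\lambda=\infty$ and $h$ is convex, or $\lambda=1/L$.
\end{enumerate}
The subproblems are always solvable if $\lambda<\infty$ or if $g$ is strongly convex. We measure criticality by
\[
\res(p):=\dist\big(\grad h(p),\partial g(p)\big),
\]
and call $p$ \emph{$\eps$-critical} if $\res(p)<\eps$. The residual vanishes exactly at the critical points in the sense of \cite{FGLNZ}. It equals $\|\grad\phi(p)\|$ when $g$ is differentiable.

\subsection{Complexity analysis}

\begin{proposition}\label{pr:descent}
Assume (A1)--(A3). Then $\phi(p_k)$ is nonincreasing. If $\res(p_{k+1})\ge\eps>0$, then $\phi(p_k)-\phi(p_{k+1})\ge\eps^2/H$, where $H$ may be taken as follows:
\begin{enumerate}[(i)]
\item $H=50L(1+G/\eps)$ on every Hadamard manifold;
\item $H=2(L+G\sqrt\kappa)$ if $\lambda=\infty$ and the curvature is at least $-\kappa$;
\item $H=10L$ if $\lambda=\infty$ and $\M$ is a symmetric space.
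\end{enumerate}
\end{proposition}
\begin{proof}
Write $m=m^\lambda_{p_k,s_k}$ and $F=h-h(p_k)+m$. Lemma~\ref{le:model}(i) shows that $F\ge0$, by the convexity of $h$ when $\lambda=\infty$ and by \eqref{eq:taylor} when $\lambda=1/L$. From \eqref{eq:step} we get $g(p_{k+1})+m(p_{k+1})\le g(p_k)$, that is,
\[
\phi(p_k)-\phi(p_{k+1})\ge F(p_{k+1})\ge0 .
\]
The optimality condition for \eqref{eq:step} is $-\grad m(p_{k+1})\in\partial g(p_{k+1})$. Hence $\|\grad F(p_{k+1})\|\ge\res(p_{k+1})\ge\eps$, and (i) follows from Theorem~\ref{th:cubic}.

In case (ii) we have $\Hess m\le G\sqrt\kappa$, and in case (iii) Proposition~\ref{pr:sym} gives $\Hess m\le4L$. In both cases $F$ has an $(H/2)$-Lipschitz gradient. A step of length $2\eps/H$ from $p_{k+1}$ in the direction $-\grad F(p_{k+1})$ then lowers $F$ by at least $\eps^2/H$. Since $F\ge0$, it follows that $F(p_{k+1})\ge\eps^2/H$.
\end{proof}

\begin{theorem}\label{th:upper}
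Assume (A1)--(A3), and let $\mathcal N(\eps)$ be the number of indices $k\ge1$ with $\res(p_k)\ge\eps$. On every Hadamard manifold,
\[
\mathcal N(\eps)\le50\Big(\frac{L\Delta}{\eps^2}+\frac{LG\Delta}{\eps^3}\Big).
\]
For B-DCA, $\mathcal N(\eps)$ is at most \eqref{eq:main} if the curvature is at least $-\kappa$, and at most $10L\Delta/\eps^2$ if $\M$ is a symmetric space.
\end{theorem}
\begin{proof}
The decreases in Proposition~\ref{pr:descent} add up to at most $\Delta$.
\end{proof}

\begin{remark}
For B-DCA, the proof of \eqref{eq:main} uses the Lipschitz condition only on the balls of radius $\eps/L$ about the iterates. It therefore also covers functions such as sums of squared distances on hyperbolic space, whose gradients are only locally Lipschitz.
\end{remark}

We now turn to function values.

\begin{theorem}\label{th:convex}
Assume (A1)--(A3), and suppose that $\phi$ is convex with a minimizer $p^*$. Let $0<\delta<\Delta$ and $I=\lceil\log_2(\Delta/\delta)\rceil$. Then $\phi(p_k)-\phi(p^*)\le\delta$ in each of the following cases:
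\begin{enumerate}[(i)]
\item $d(p_j,p^*)\le R$ for all $j$, and $\displaystyle k\ge I+100\Big(\frac{LR^2}\delta+\frac{LGR^3}{\delta^2}\Big)$;
\item $\phi$ is $\mu$-strongly convex, and $\displaystyle k\ge\Big(1+\frac{25L}\mu\Big)I+\frac{61\,LG}{\mu^{3/2}\delta^{1/2}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta_j=\phi(p_j)-\phi(p^*)$. If $u\in\partial g(p)$, a comparison of directional derivatives shows that $u-\grad h(p)\in\partial\phi(p)$. Hence $\delta_j\le R\res(p_j)$ in case (i), and $\delta_j\le\res(p_j)^2/(2\mu)$ in case (ii).

For $0\le i<I$, let $n_i$ count the indices with $2^i\delta<\delta_j\le2^{i+1}\delta$. These indices are consecutive. At each of them the residual is at least $\eps_i$, where $\eps_i=2^i\delta/R$ in case (i) and $\eps_i=(2^{i+1}\mu\delta)^{1/2}$ in case (ii). By Proposition~\ref{pr:descent}(i),
\[
n_i\le1+50L\Big(1+\frac G{\eps_i}\Big)\frac{2^i\delta}{\eps_i^2}.
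\]
Summing over $i$ bounds the number of indices with $\delta_j>\delta$ by the stated quantities.
\end{proof}

Consider \eqref{eq:pg} with $\lambda=1/L$, for a convex $G$-Lipschitz function $f$ with $L$-Lipschitz gradient. If $\diam\mathcal C\le R$, then $\Delta\le GR$. If $f$ is $\mu$-strongly convex on $\mathcal C$, then $\Delta\le G^2/(2\mu)$. For all $k$ beyond a threshold that depends only on these parameters, Theorem~\ref{th:convex} gives, respectively,
\begin{equation}\label{eq:pgrates}
f(p_k)-\min_{\mathcal C}f\le C\sqrt{\frac{LGR^3}k}\qquad\text{and}\qquad f(p_k)-\min_{\mathcal C}f\le C\,\frac{L^2G^2}{\mu^3k^2}.
\end{equation}

\section{Worst-case examples}\label{sec:lower}

In our examples the iterates lie in a flat region, where the data are nearly affine. The curvature is confined to two thin layers above that region. The layers bend the geodesics that define the models, and this forces the algorithm to visit the vertices of a prescribed polytope one at a time. The vertices are built from the following objects.

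\begin{definition}
Let $N\ge1$ and $\iota\in\{1,2\}$. A \emph{chain of length $N$ and exponent $\iota$} consists of vectors $z_0,\dots,z_N$ and $b_{-1},\dots,b_{N+1}$ in a finite-dimensional Euclidean space $E$ such that, for all indices,
\[
|b_k|\le1,\qquad\langle b_k,z_j-z_{j'}\rangle=|j'-k|^\iota-|j-k|^\iota .
\]
\end{definition}

\begin{lemma}\label{le:chain}
For every $N$ there is a chain of exponent $2$ in $\R^2$. There is also a chain of exponent $1$ for which $|z_j|$ does not depend on $j$ and
\begin{equation}\label{eq:screw}
|z_j|\le CN,\qquad|z_j-z_k|^2\le CN^{1/5}|j-k|^{9/5}.
\end{equation}
\end{lemma}
\begin{proof}
Put $P=N+1$. For the first chain, take $b_k=\frac12(k/P,-1)$ and $z_j=(4Pj,2j^2)$. Then $\langle b_k,z_j\rangle=k^2-(j-k)^2$.

For the second, work in the real Hilbert space of square-summable complex sequences indexed by the odd integers $l\ge1$. With $Z^2=\sum_ll^{-6/5}$, put
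\[
b_k=\frac1Z\big(l^{-3/5}e^{i\pi lk/P}\big)_l,\qquad z_j=\frac{4ZP}{\pi^2}\big(l^{-7/5}e^{i\pi lj/P}\big)_l .
\]
The Fourier series of the absolute value on $[-P,P]$ gives $\langle b_k,z_j\rangle=P/2-|j-k|$. The norm $|z_j|$ is a fixed multiple of $P$. For $j\ne k$ and $l_0=P/|j-k|$,
\[
|z_j-z_k|^2\le CP^2\sum_ll^{-14/5}\min\{1,l/l_0\}^2\le CP^2l_0^{-9/5}.
\]
Take $E$ to be the span of these finitely many vectors.
\end{proof}

Given a chain, let $\R^n$ be the orthogonal sum of $E$ and a space with orthonormal basis $e_1,e_2,e_3$. For $\eta>0$, put
\[
y_k=200\big(k(e_1+e_2)+z_k\big),\qquad x_k=\eta y_k,\qquad K=\operatorname{conv}\{x_0,\dots,x_N\}.
\]
Let $\varsigma=\max_k|y_{k+1}-y_k|$, which is at least $200$, and fix $\theta=10^{-5}$. The next result is proved in the Appendix.

\begin{proposition}\label{pr:constr}
There are absolute constants $\eta_0>0$ and $A_0\ge1$, and a fixed smooth function $\Theta$ with $\Theta''(0)>0$, with the following property. Let a chain and $0<\eta\le\eta_0$ be given. Let $y_k^\pm,\zeta_k^\pm\in\R^n$, for $0\le k\le N$, and $\Lambda_k\in[5\varsigma^2,\infty]$, for $0\le k<N$, satisfy
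\begin{gather}
|y_k^\pm-y_k|\le\theta,\qquad|\zeta_k^\pm-(2e_2\pm2e_1)|\le\theta,\label{eq:init1}\\
\big|\langle\zeta_k^+-\zeta_{k+1}^--4e_1,\ y_j-y_{k+1}\rangle\big|\le|j-k-1|\qquad(0\le j\le N,\ \ 0\le k<N).\label{eq:init2}
\end{gather}
Then there is a manifold $\M_\varphi$, with $\varphi=1$ for $t\notin[1,3]$, such that the following hold.
\begin{enumerate}[(i)]
\item Its curvature is at least $-A_0$. The Hessian of $d^2(\cdot,(x_0,0))$ is bounded by a number that depends only on $\diam K$.
\item Let $\gamma_k^\pm$ be the geodesic that leaves $(\eta y_k^\pm,0)$ with velocity $\eta\zeta_k^\pm+(1-\eta^2|\zeta_k^\pm|^2)^{1/2}\nu$. If $\Lambda_k=\infty$, the rays $\gamma_{k+1}^-$ and $\gamma_k^+$ are asymptotic. Otherwise the ray $\gamma_{k+1}^-$ passes through $\gamma_k^+(\Lambda_k)$.
\item There are smooth functions $u_\pm$ that equal $\pm t+\eta\Theta(t)+\mathrm{const}$ near $K\times(-1,1)$ and have the following property. For every smooth convex $F\colon\R^n\to\R$ with $|\nabla F|\le5\eta$ and $\nabla^2F\le5\eta$, the functions $u_\pm(x,t)+F(x)$ are convex and $2$-Lipschitz on $\M_\varphi$, with $A_0\eta$-Lipschitz gradient.
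\end{enumerate}
\end{proposition}

We will rescale the examples by multiplying all distances by a number $S$ and all functions by $GS/2$. This multiplies gradient norms by $G/2$, Hessian bounds by $G/(2S)$, and curvatures by $S^{-2}$.

\subsection{The Busemann DC algorithm in dimension six}

\begin{theorem}\label{th:lowerDC}
There is an absolute constant $c>0$ with the following property. Let $L,G,\Delta,\eps>0$ and $\kappa\in(0,\infty]$, and put $\Gamma=\min\{\sqrt\kappa,L/\eps\}$. Suppose that $\eps\le c\min\{G,\Gamma\Delta\}$. Then there are a six-dimensional Hadamard manifold of curvature at least $-\kappa$, smooth strongly convex functions $g,h$ with globally $L$-Lipschitz gradients, and a point $p_0$ with $\phi(p_0)-\inf\phi\le\Delta$, such that B-DCA satisfies
\[
\|s_k\|\le G\quad\text{and}\quad\|\grad\phi(p_k)\|\ge\eps\qquad\text{for all }\ 0\le k\le c\,\frac{G\,\Gamma\Delta}{\eps^2}.
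\]
\end{theorem}
\begin{proof}
Take the chain in $\R^2$, so that $\M_\varphi$ will have dimension six. Let $\eta$ be below a small absolute constant, and let $N\ge1/\eta$.

\emph{The iterates.} For a small $\sigma\ge0$, we look for points $p_k=(x_k,t_k)$, with $t_0=0$, such that the vectors
\[
V_k^\pm=\eta(2e_2\pm2e_1)+\sigma(x_k-x_0)+\big(1+\eta\Theta'(t_k)+\sigma t_k\big)\nu
\]
satisfy $\|V_{k+1}^-\|=\|V_k^+\|$ for $0\le k<N$. For $\sigma=0$ these equations hold with all $t_k=0$. Since $\Theta''(0)>0$, the implicit function theorem solves them successively for small $\sigma$, with $t_k\to0$ as $\sigma\to0$.

Let $(\eta y_k^\pm,0)$ be the point where the straight line through $p_k$ in the direction $V_k^\pm$ meets $t=0$. Let $\eta\zeta_k^\pm$ be the $\R^n$-component of $V_k^\pm/\|V_k^\pm\|$. For $\sigma=0$ we have $y_k^\pm=y_k$ and $\zeta_k^\pm=(1+O(\eta))(2e_2\pm2e_1)$, with a common scalar factor. Thus \eqref{eq:init1} and \eqref{eq:init2} hold strictly, apart from the trivial case $j=k+1$. They continue to hold for small $\sigma>0$. Apply Proposition~\ref{pr:constr} with all $\Lambda_k=\infty$.

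\emph{The functions.} Choose a smooth convex $\psi\colon\R\to[0,\infty)$ with $\psi''\le1$, with $\psi'=-1$ on $(-\infty,200\eta N]$, and with $\psi=0$ on $[200\eta N+2,\infty)$. Define
\[
h=u_++2\eta\langle e_1+e_2,x\rangle+\tfrac\sigma2d^2(\cdot,p_0),\qquad g=h+4\eta\,\psi(\langle e_1,x\rangle).
\]
By Proposition~\ref{pr:constr}(iii), both functions are $\sigma$-strongly convex. The bound in Proposition~\ref{pr:constr}(i) does not depend on $\sigma$, so for small $\sigma$ their gradients are $2A_0\eta$-Lipschitz.

On the half-space $t<1$ the distance is Euclidean. Hence $\grad h(p_k)=V_k^+$ and $\grad g(p_k)=V_k^-$. By Proposition~\ref{pr:constr}(ii), the ray from $p_{k+1}$ in the direction $V_{k+1}^-$ is asymptotic to the ray from $p_k$ in the direction $s_k=V_k^+$. Therefore
\[
\grad m^\infty_{p_k,s_k}(p_{k+1})=-\frac{\|V_k^+\|}{\|V_{k+1}^-\|}\,V_{k+1}^-=-\grad g(p_{k+1}).
\]
So $p_{k+1}$ is the unique solution of \eqref{eq:step}, and B-DCA generates $p_0,\dots,p_N$. At these points $\|s_k\|\le2$ and $\|\grad\phi\|=4\eta$. Moreover, $\phi(p_0)-\inf\phi\le4\eta(200\eta N+2)\le808\eta^2N$.

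\emph{Rescaling.} Let $A=\max\{2A_0,808\}$ and take
\[
\eta=\frac\eps G,\qquad S=\frac A\Gamma,\qquad N=\Big\lfloor\frac{G\,\Gamma\Delta}{A^2\eps^2}\Big\rfloor .
\]
The hypothesis on $\eps$ ensures that $\eta$ is small and that $N\ge1/\eta$. After rescaling, the curvature is at least $-A/S^2\ge-\kappa$, and the gradients have Lipschitz constant at most $\eps\Gamma/2\le L$. The gap is at most $A\eta^2NGS/2\le\Delta$. Finally, $\|s_k\|\le G$ and $\|\grad\phi(p_k)\|=2\eps$ for $k\le N$.
\end{proof}

The proof of Theorem~\ref{th:upper} applies to any initial segment of iterates on which $\|s_k\|\le G$. If $\kappa\ge L^2/G^2$ and $\eps\le G$, then $G\Gamma\ge L$, so Theorem~\ref{th:lowerDC} matches \eqref{eq:main}. In particular, the exponent $3$ in Theorem~\ref{th:cubic} cannot be lowered.

\begin{remark}
The classical Riemannian DC algorithm \cite{BFSS} minimizes $g(p)-\langle s_k,\log_{p_k}p\rangle$ globally. Suppose that $g$ has an $L$-Lipschitz gradient. Comparing with $p=\exp_{p_k}(-\grad\phi(p_k)/L)$ and using the convexity of $h$ shows that each iteration lowers $\phi$ by at least $\|\grad\phi(p_k)\|^2/(2L)$. On the examples above, that method therefore needs at most $2L\Delta/\eps^2$ iterations. For $\kappa=\infty$, B-DCA is slower by a factor of at least $cG/\eps$.
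\end{remark}

\subsection{The projected gradient method}

\begin{theorem}\label{th:lowerPG}
There is an absolute constant $c>0$ with the following property. Fix $L,G,\lambda\in(0,\infty)$, and fix either $R>0$ or $\mu\in(0,cL]$. For every sufficiently large $k$, there are a Hadamard manifold of dimension $O(k)$, a compact convex set $\mathcal C$, a point $p_0\in\mathcal C$, and a smooth convex $G$-Lipschitz function $f$ with $L$-Lipschitz gradient, such that the iterates \eqref{eq:pg} satisfy the corresponding statement:
\begin{enumerate}[(i)]
\item $\diam\mathcal C\le R$ and $f(p_k)-\min_{\mathcal C}f\ge c\sqrt{LGR^3/k}$;
\item $f$ is $\mu$-strongly convex on $\mathcal C$ and $f(p_k)-\min_{\mathcal C}f\ge c\,L^2G^2/(\mu^3k^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the second chain of Lemma~\ref{le:chain} with $N=2k$. Then $\varsigma^2\le CN^{1/5}$ and $|y_j|\le CN$. Let $\eta$ be small, with $\eta N\ge1$. Put $\mu_0=c_0/N$, where $c_0>0$ is a small absolute constant. We first construct an example for a given step size $\lambda_0\ge10\varsigma^2$.

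Choose a smooth convex $F_0$ that equals $\mu_0|x|^2/2$ near $K$ and satisfies $\nabla^2F_0\le\mu_0$ and $|\nabla F_0|\le2\mu_0\max_j|x_j|$. For small $c_0$, both bounds are at most $\eta$. The data will be
\[
\mathcal C=K\times\{0\},\qquad f=u_--2\eta\langle e_1+e_2,x\rangle+F_0(x),\qquad p_j=(x_j,0).
\]
Whichever $\varphi$ is supplied by Proposition~\ref{pr:constr}, we have
\[
-\grad f(p_j)=\eta(2e_1+2e_2-\mu_0y_j)+(1-\eta\Theta'(0))\,\nu .
\]
Denote the norm of this vector by $n_j=1+O(\eta)$, and set
\[
y_j^\pm=y_j,\qquad\zeta_j^+=\frac{2e_1+2e_2-\mu_0y_j}{n_j},\qquad\zeta_j^-=2e_2-2e_1,\qquad\Lambda_j=\lambda_0n_j .
\]
Condition \eqref{eq:init1} holds when $c_0$ and $\eta$ are small. To check \eqref{eq:init2}, note that
\[
2\langle z_j,z_i-z_{j+1}\rangle=|z_{j+1}-z_j|^2-|z_i-z_j|^2 .
\]
Together with \eqref{eq:screw}, this gives $|\langle y_j,y_i-y_{j+1}\rangle|\le CN|i-j-1|$. Hence
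\[
\big|\langle\zeta_j^+-\zeta_{j+1}^--4e_1,\ y_i-y_{j+1}\rangle\big|\le C(c_0+\eta)\,|i-j-1| ,
\]
and Proposition~\ref{pr:constr} applies.

The point $\exp_{p_j}(-\lambda_0\grad f(p_j))=\gamma_j^+(\Lambda_j)$ lies on $\gamma_{j+1}^-$. This geodesic leaves $p_{j+1}$ orthogonally to $\mathcal C$, because $e_2-e_1$ is orthogonal to every $x_i$. The projection of the point onto $\mathcal C$ is therefore $p_{j+1}$, and \eqref{eq:pg} generates $p_0,\dots,p_N$. For small $c_0$,
\[
f(p_k)-f(p_N)\ge800\eta^2(N-k)-Cc_0\eta^2N\ge\eta^2N .
\]
For a suitable absolute constant $A$, the gradient of $f$ is $A\eta$-Lipschitz, $\diam\mathcal C\le A\eta N$, and $f$ is $1/(AN)$-strongly convex on $\mathcal C$.

Now rescale with $S=A\eta G/(2L)$. The new function is $G$-Lipschitz with $L$-Lipschitz gradient. The step size $\lambda$ corresponds to $\lambda_0=\lambda G/(2S)=\lambda L/(A\eta)$. The upper bound on the diameter, the modulus of strong convexity and the lower bound on the error become, respectively,
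\[
\frac{A^2\eta^2NG}{2L},\qquad\frac L{A^2\eta N},\qquad\frac{A\eta^3NG^2}{4L}.
\]
For (i) take $\eta=A^{-1}\sqrt{2LR/(GN)}$. For (ii) take $\eta=L/(A^2\mu N)$, with $\mu\le L/A^2$. In both cases, for large $N$, the number $\eta$ is small, $\eta N\ge1$ and $\lambda_0\ge10\varsigma^2$. Substitution gives the two claims.
\end{proof}

\section{Conclusions}\label{sec:concl}

For smooth $h$ with bounded gradients at the iterates, the convex subproblems of B-DCA raise the curvature-free complexity from $\eps^{-2}$ to $\eps^{-3}$, and no further. For the projected gradient method, the rates \eqref{eq:pgrates} are the exact curvature-free replacements for the Euclidean ones, under the assumptions of Theorem~\ref{th:lowerPG}. On symmetric spaces, B-DCA keeps the Euclidean order when the gradient of $h$ is globally Lipschitz.

Several questions remain. We do not know the exponent for B-DCA in dimensions two to five. The strong convexity modulus in Theorem~\ref{th:lowerDC} is small and depends on $\eps$, and we have not treated a modulus comparable to $L$. Theorem~\ref{th:lowerPG} uses growing dimension. Finally, it is open whether a different method can recover the Euclidean rates using only gradients and projections.

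\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{pr:constr}]
We first design curves with the required behavior, and then a metric for which they are geodesics. Throughout, $\eta$ is below a sufficiently small absolute constant.

\medskip\noindent\emph{Step 1: the deflections.} For $0\le k\le N$, define
\begin{align*}
a_{1,k}^\pm&=\pm2e_1+3b_k\pm8(-1)^ke_3,&q_{1,k}^\pm&=2e_2\pm2e_1,\\
a_{2,k}^\pm&=\mp4e_1+b_k+4b_{k\pm1}\pm8(-1)^ke_3,&q_{2,k}^\pm&=2q_{1,k}^\pm+a_{1,k}^\pm .
\end{align*}
A particle that leaves $y_k$ with velocity $q_{1,k}^\pm$, and whose velocity changes by $a_{i,k}^\pm$ at time $i$, is at $y_k+q_{i,k}^\pm$ at time $i$. We have $|a_{i,k}^\pm|^2\le105$ and $|q_{i,k}^\pm|^2\le125$. The final velocities of the particles $(k,+)$ and $(k+1,-)$ agree:
\begin{equation}\label{eq:match}
2e_1+a_{1,k}^++a_{2,k}^+=-2e_1+a_{1,k+1}^-+a_{2,k+1}^- .
\end{equation}
With $r=\pm(j-k)$, the number $\langle a_{i,k}^\pm,y_j-y_k\rangle/200$ equals $2r-3|r|^\iota$ for $i=1$, and $-|r|^\iota-4(r-1+|r-1|^\iota)$ for $i=2$. Hence
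\begin{equation}\label{eq:expose}
\langle a_{i,k}^\pm,y_j-y_k\rangle\le-200\,|j-k|^\iota .
\end{equation}
Introduce the affine functions
\[
\ell_{1,k}^\pm(y)=\langle a_{1,k}^\pm,y-y_k\rangle-2,\qquad\ell_{2,k}^\pm(y)=\langle a_{2,k}^\pm,y-y_k\rangle-20 .
\]
Direct evaluation, using $|b_k|\le1$, gives
\begin{equation}\label{eq:values}
\begin{aligned}
\ell_{1,k}^\pm(y_k+q_{1,k}^\pm)&=2,&\qquad\ell_{1,k}^\mp(y_k+q_{1,k}^\pm)&=-6,\\
\ell_{2,k}^\pm(y_k+q_{2,k}^\pm)&\in[8,35],&\ell_{2,k}^\mp(y_k+q_{2,k}^\pm)&\le-45 .
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: the exact curves.} For $i=1,2$, fix a smooth function $\chi_i\ge0$ with integral one and support in $[i,i+\theta]$. Let $(y_k^\pm(t),\zeta_k^\pm(t))$ be the solution of
\begin{equation}\label{eq:test}
y'=\frac{1+\eta^2\sum_i\chi_i(t)\big(\ell_{i,k}^\pm(y)-\frac12\big)}{\sqrt{1-\eta^2|\zeta|^2}}\;\zeta,\qquad\zeta'=\sqrt{1-\eta^2|\zeta|^2}\,\sum_i\chi_i(t)\,a_{i,k}^\pm
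\end{equation}
with initial value $(y_k^\pm,\zeta_k^\pm)$. We will modify the vectors $a_{2,k+1}^-$, and the functions $\ell_{2,k+1}^-$ with them, keeping their norms below $11$. The following estimates hold for any such modification.

On $[0,3]$ we have $|\zeta|\le25$ and $|y-y_k|\le100$. In this region the right-hand side of \eqref{eq:test} differs by $O(\eta^2)$ from its value for $\eta=0$. Comparing with the particle of Step~1, and using \eqref{eq:init1}, we get
\begin{equation}\label{eq:near}
|y_k^\pm(t)-y_k-q_{i,k}^\pm|\le100\,\theta+O(\eta^2)<\tfrac1{200}\qquad\text{for }t\in[i,i+\theta].
\end{equation}
Over this interval, $\zeta$ changes by a scalar multiple $1+O(\eta^2)$ of $a_{i,k}^\pm$.

Fix $k<N$ and put $\zeta^\circ=\zeta_{k+1}^-(2)$. Given $\zeta^*$ in the closed ball of radius $1/\varsigma$ about $\zeta_k^+(3)$, replace $a_{2,k+1}^-$ by
\[
a=(\zeta^*-\zeta^\circ)\int_0^1\big(1-\eta^2|(1-s)\zeta^\circ+s\zeta^*|^2\big)^{-1/2}\,ds .
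\]
Separation of variables in \eqref{eq:test} shows that $\zeta_{k+1}^-(3)=\zeta^*$ exactly. By \eqref{eq:match}, the vector $a$ is a scalar multiple $1+O(\eta^2)$ of
\[
a_{2,k+1}^-+(\zeta_k^+-\zeta_{k+1}^--4e_1)+(\zeta^*-\zeta_k^+(3))+a' .
\]
Here $a'$ is a combination of $a_{1,k}^+$, $a_{2,k}^+$ and $a_{1,k+1}^-$, hence of $e_1,e_3,b_k,b_{k+1}$, with coefficients $O(\eta^2)$. So $|\langle a',y_j-y_{k+1}\rangle|\le C\eta^2|j-k-1|^\iota$. Using \eqref{eq:init1}, \eqref{eq:init2}, \eqref{eq:expose} and $|y_j-y_{k+1}|\le\varsigma|j-k-1|$, we conclude that
\begin{equation}\label{eq:modified}
|a-a_{2,k+1}^-|\le\tfrac1{100},\qquad\langle a,y_j-y_{k+1}\rangle\le-190\,|j-k-1|^\iota .
\end{equation}

If $\Lambda_k=\infty$, take $\zeta^*=\zeta_k^+(3)$. The curves $t\mapsto(\eta y(t),t)$ with labels $(k,+)$ and $(k+1,-)$ are then parallel lines for $t\ge3$.

Suppose that $\Lambda_k<\infty$. Measure length along the curve $(k,+)$ by integrating in $t$ the coefficient of $\zeta$ in the first equation of \eqref{eq:test}. Step~3 shows that this is its Riemannian length. Let $Y$ be the point at length $\Lambda_k$. It lies on the straight part of the curve, at Euclidean distance at least $\Lambda_k-4\ge4\varsigma^2$ from $(\eta y_k^+(3),3)$. Let $\eta\,\Xi(\zeta^*)$ be the $\R^n$-component of the unit vector from $(\eta y_{k+1}^-(3),3)$ to $Y$. The map $\Xi$ is continuous. Since $|y_{k+1}^-(3)-y_k^+(3)|\le2\varsigma$, we have
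\[
|\Xi(\zeta^*)-\zeta_k^+(3)|\le\frac{4\varsigma}{\Lambda_k-4}\le\frac1\varsigma .
\]
By Brouwer's theorem, $\Xi$ has a fixed point. For this choice of $\zeta^*$, the curve $(k+1,-)$ passes through $Y$.

From now on we use the modified vectors. By \eqref{eq:expose}, \eqref{eq:values} and \eqref{eq:modified}, two statements hold.
\begin{enumerate}[(a)]
\item Within distance $1/100$ of any $y_j$, all the functions $\ell_{i,k}^\pm$ are negative.
\item Within distance $1/100$ of $y_k+q_{i,k}^\pm$, we have $1\le\ell_{i,k}^\pm\le36$, and $\ell_{i,k}^\pm+\ell\le0$ for every other function $\ell$ with the same index $i$.
\end{enumerate}
For a function $\ell$ attached to a different vertex, the last inequality follows from $\ell\le-190+11\cdot12<-36$.

\medskip\noindent\emph{Step 3: the metric.} Let $\rho(x)=\dist(x,K)$. For $i=1,2$, let $K_i$ be the set of points $(x,r)\in\R^{n+1}$ that lie within distance one of $K\times\{0\}$ and satisfy
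\[
\frac\eta{12}\,\ell_{i,k}^\pm(x/\eta)-r\sqrt{1-|a_{i,k}^\pm|^2/144}\le0\qquad\text{for all $k$ and both signs}.
\]
Each left-hand side is affine with unit gradient. The function $d_i(x)=\dist((x,0),K_i)$ is convex and $1$-Lipschitz, and $d_i\ge\rho-1$. By (a), it vanishes within distance $\eta/100$ of $K$.

Suppose that $x/\eta$ lies in the ball described in (b). Projecting $(x,0)$ onto the half-space with label $(k,\pm)$ moves it by $\eta\ell_{i,k}^\pm(x/\eta)/12$. This raises the other left-hand sides by at most the same amount. By (b) the projection belongs to $K_i$, so $d_i(x)=\eta\ell_{i,k}^\pm(x/\eta)/12$ there.

Let $w_i$ be the convolution of $d_i$ with a smooth even probability density supported in the ball of radius $\eta/1000$. Then $w_i$ is smooth, convex and $1$-Lipschitz. It vanishes near $K$, and $\rho-1\le w_i\le\rho$. By \eqref{eq:near}, it equals $\eta\ell_{i,k}^\pm(x/\eta)/12$ near $\eta y_k^\pm(t)$ for $t\in[i,i+\theta]$. The gradient of $d_i^2/2$ is $1$-Lipschitz, so $\nabla^2d_i\le1/d_i$ almost everywhere on $\{d_i>0\}$. With $r_0=\eta/48$, it follows that
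\begin{equation}\label{eq:whess}
\nabla^2w_i\le2/w_i\qquad\text{wherever }w_i\ge r_0/2 .
\end{equation}

Choose a smooth convex $\alpha$ with $\alpha=0$ on $(-\infty,r_0]$, with $\alpha(r)=r-2r_0$ for $r\ge3r_0$, and with $\alpha''\le1/r_0$. Define
\[
\varphi(x,t)=1+12\eta\sum_{i=1}^2\chi_i(t)\,\alpha(w_i(x)).
\]
Near the curve with label $(k,\pm)$ we have $\varphi=1+\eta^2\sum_i\chi_i(t)\big(\ell_{i,k}^\pm(x/\eta)-\frac12\big)$. Under the substitution $x=\eta y$, $\xi=\eta\zeta$, the geodesic equations \eqref{eq:geo} become \eqref{eq:test}. The curves of Step~2 are therefore the geodesics $\gamma_k^\pm$. This proves (ii).

By \eqref{eq:whess}, $\nabla^2\varphi\le C$ everywhere. Where $\rho\ge2$ and $\chi_i>0$, we also have
\[
\frac{|\nabla^2\varphi|}\varphi\le\frac{2}{w_i\,\alpha(w_i)}\le\frac C{\rho^2}.
\]
The curvature vanishes unless $1\le t\le3$. At such a point, the distance $\varrho$ from $(x_0,0)$ is at most $3+\diam K+\rho$, as one sees by moving first vertically and then horizontally. Hence the curvature is at least $-C$, and also at least $-A_1/\varrho^2$ for some $A_1$ depending only on $\diam K$. Along a radial geodesic, evaluate the index form on a parallel field multiplied by a linear function that vanishes at the center. This gives $\Hess\varrho\le(1+A_1)/\varrho$, and (i) follows.

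\medskip\noindent\emph{Step 4: the convex functions.} Let $\Omega=\{\rho\le10,\ 1\le t\le3\}$. Where $\rho\ge10$, convexity gives $\langle\nabla w_i,\nabla\rho\rangle\ge w_i/\rho\ge9/10$. Consequently,
\begin{equation}\label{eq:far}
w_i\ge9\quad\text{and}\quad\langle\nabla w_i,\nabla w_j\rangle\ge\tfrac12\qquad\text{wherever }\rho\ge10 .
\end{equation}
Choose smooth, convex, nondecreasing functions $\beta,\vartheta,\Theta_0$, with second derivatives at most one, as follows:
\begin{itemize}
\item $\beta$ is constant on $(-\infty,\frac12]$ and equals $\alpha$ on $[2,\infty)$;
\item $\vartheta=0$ on $(-\infty,r_0/2]$, $\vartheta''=1$ on $[r_0,10]$, and $\vartheta''=0$ on $[11,\infty)$;
\item $\Theta_0$ is independent of all data, $\Theta_0'\le7$, and $\Theta_0''=1$ on $[-1,4]$.
\end{itemize}
By \eqref{eq:whess} and $\vartheta'(r)\le r$ for $r\ge0$, the functions $\beta(w_i)$ and $\vartheta(w_i)$ have Euclidean gradients and Hessians bounded by $C$. With $I_i(t)=\int_{-\infty}^t\chi_i$, put
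\begin{gather*}
T_+=t+12\eta\sum_iI_i(t)\,\beta(w_i),\qquad T_-=-t+12\eta\sum_i(1-I_i(t))\,\beta(w_i),\\
U=\Theta_0(T_+)+\vartheta(w_1)+\vartheta(w_2).
\end{gather*}
For $V=X+\omega\nu$, write $Q=\omega^2+\sum_i\vartheta''(w_i)(\partial_Xw_i)^2$.

We have $\nu T_\pm=\pm(1+J)$, where
\[
J=\frac{12\eta}\varphi\sum_i\chi_i(t)\,(\beta-\alpha)(w_i).
\]
The function $J$ vanishes outside $\Omega$, and both $J$ and $\nu J$ are $O(\eta)$. On $\Omega$, the derivatives $\alpha'(w_i)$ and $\beta'(w_i)$ vanish unless $\vartheta''(w_i)=1$. Thus $\partial_XJ$ and $\partial_XT_+$ are $O(\eta\sqrt Q)$ there. Formula \eqref{eq:hess} gives
\[
\Hess T_\pm(V,V)=\nabla^2T_\pm(X,X)\pm2\omega\,\partial_XJ\pm\omega^2\,\nu J+\omega^2\frac{\langle\nabla\varphi,\nabla T_\pm\rangle}\varphi .
\]
The first term lies between $0$ and $C\eta|X|^2$. The last is $O(\eta^2\omega^2)$, and it is nonnegative outside $\Omega$ by \eqref{eq:far}. Therefore $\|\grad T_\pm\mp\nu\|\le C\eta$ and $\|\Hess T_\pm\|\le C\eta$ everywhere, and
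\begin{equation}\label{eq:T}
\Hess T_\pm(V,V)\ge-C\eta\,Q\ \text{ on }\Omega,\qquad\Hess T_\pm\ge0\ \text{ outside }\Omega .
\end{equation}

It follows that the gradient and Hessian of $U$ are bounded by $C$. Moreover,
\begin{align*}
\Hess U(V,V)\ge{}&\Theta_0''(T_+)\,(VT_+)^2+\Theta_0'(T_+)\Hess T_+(V,V)\\
&+\sum_i\vartheta''(w_i)(\partial_Xw_i)^2+\omega^2\sum_i\vartheta'(w_i)\frac{\langle\nabla\varphi,\nabla w_i\rangle}\varphi .
\end{align*}
On $\Omega$ we have $\Theta_0''(T_+)=1$, $VT_+=\omega+O(\eta\sqrt Q)$ and $|\nabla\varphi|\le C\eta$. The right-hand side is then at least $(1-C\eta)Q\ge Q/2$. Outside $\Omega$ every term is nonnegative. There the last term is at least $\omega^2|\nabla\varphi|/\varphi$, by \eqref{eq:far} and $\vartheta'(9)\ge8$. Altogether,
\begin{equation}\label{eq:U}
\Hess U(V,V)\ge\tfrac12Q\ \text{ on }\Omega,\qquad\Hess U(V,V)\ge\omega^2\frac{|\nabla\varphi|}\varphi\ \text{ everywhere}.
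\end{equation}

For $F$ as in (iii), formula \eqref{eq:hess} gives $\|\Hess F\|\le C\eta$ and $\Hess F(V,V)\ge-5\eta\,\omega^2|\nabla\varphi|/\varphi$. Define $u_\pm=T_\pm+C_1\eta U$, with $C_1$ a large absolute constant. By \eqref{eq:T} and \eqref{eq:U}, the functions $u_\pm+F$ are convex. Their Hessians are $O(\eta)$, and their gradients have norm $1+O(\eta)\le2$. Near $K\times(-1,1)$, the functions $w_i$ and $I_i$ vanish, so $u_\pm=\pm t+C_1\eta\,\Theta_0(t)+\mathrm{const}$. This proves (iii) with $\Theta=C_1\Theta_0$.
\end{proof}

\end{document}
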